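# A Short Proof of the Polynomial Algorithm for Binary Ordinal Search

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Method
3 Conclusion
A BOS Model proofs
B GOD Model proofs

### Abstract

Michel, Ramlaoui and Rudkiewicz showed that the likelihood of the Binary Ordinal Search model with $m$ categories is a polynomial of degree at most $m-1$ in the precision parameter, and that a recursion yields all its coefficients in $O(m^5)$ operations. We give a shorter, self-contained proof. Polynomiality follows by drawing the accuracy indicators before the search starts, with no induction and no transition probabilities. The recursion is read off a one-line identity. The same identity lowers the cost to $O(m^4)$. We also obtain an estimation guarantee that does not depend on their log-concavity conjecture.

**Keywords:** Ordinal data, Binary Ordinal Search, Bernstein polynomials, Dynamic programming

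## 1 Introduction

Ratings, survey answers and stages of a disease take values in categories that are ordered but have no natural distance between them. Clustering such data with a mixture model requires a distribution that uses only the order and can be fitted quickly, since it is fitted again for every cluster at every iteration.

The Binary Ordinal Search (BOS) model of Biernacki and Jacques [2016] describes an observation as the end point of a binary search in which some comparisons are made blindly. It has been used for co-clustering [Jacques and Biernacki, 2018] and is implemented in the package ordinalClust [Selosse et al., 2021]. Its likelihood is a sum, over exponentially many search paths, of products of transition probabilities. The polynomial form of this sum is known in that literature; see for instance Tobin et al. [2024, Section 3.6.2].

The closest work is Michel et al. [2024], whose main result removes the exponential cost. It consists of polynomiality (their Theorem 1), a recursion (their Theorem 2), and the resulting $O(m^5)$ algorithm. Their proof computes the transition probabilities by two marginalizations, bounds the degree by strong induction, states a translation lemma, and then transforms three parallel sums through a chain of conditional probabilities.

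In this paper, we prove that result from two observations, with no auxiliary lemma. First, the precision parameter enters only through $m-1$ coin tosses, so polynomiality requires no analysis of the search. Second, each breakpoint leaves exactly one piece from which a given category can still be reached, which gives the recursion at once.

The tools are classical. Conditioning on all coin tosses is the usual way to obtain Bernstein polynomials in the theory of Bernoulli factories [Niazadeh et al., 2020, Section 2.2]. The recursion, and the idea of finding it by examining the first step, are due to Michel et al. The running sums that save a factor of $m$ and the rounding to a grid used for estimation are standard devices.

## 2 Method

This section gives the models and the statements, and the appendices contain the proofs. We write $[\![i,j]\!]$ for the set of integers from $i$ to $j$. As in Michel et al. [2024], costs count arithmetic operations, comparisons and evaluations of the logarithm.

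### 2.1 Stochastic Binary Ordinal Search

#### 2.1.1 Probabilistic model

Fix a target $\mu\in\mathbb Z$ and a precision $\pi\in[0,1]$. The state of the search is a finite nonempty interval $e$ of integers, which need not contain $\mu$. Let $\mu_e$ be the point of $e$ closest to $\mu$. Each step uses fresh randomness and has three stages.

1. A uniform breakpoint $y\in e$ cuts $e$ into *pieces*: the points below $y$, the singleton $\{y\}$, and the points above $y$. Empty pieces are discarded.
2. An independent accuracy indicator $z$ takes the value $1$ with probability $\pi$, and $0$ otherwise.
3. If $z=1$, the new state is the piece closest to $\mu$, which is the piece containing $\mu_e$. If $z=0$, each piece $f$ becomes the new state with probability $|f|/|e|$.

The state shrinks at every step until it is a singleton $\{x\}$, after which it no longer changes. We call $x$ the output.

**Definition 1.** *We denote by $P_e(x,\mu)$ the probability that the search started from $e$ outputs $x$. The BOS likelihood and its version indexed from zero are*

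$$\Pr(x\mid\mu,\pi):=P_{[\![1,m]\!]}(x,\mu),\qquad l(x,\mu,h):=P_{[\![0,h-1]\!]}(x,\mu).$$

The rules involve only order and cardinality, so translating $e$, $x$ and $\mu$ together leaves $P_e(x,\mu)$ unchanged.

#### 2.1.2 Parameter estimation

**Likelihood evaluation**

**Theorem 1** (Polynomiality). *For all $m\ge1$ and $x,\mu\in[\![1,m]\!]$, there are numbers $q_z\in[0,1]$, independent of $\pi$, such that*

$$\Pr(x\mid\mu,\pi)=\sum_{z\in\{0,1\}^{m-1}}q_z\,\pi^{|z|}(1-\pi)^{m-1-|z|},\tag{1}$$

*where $|z|$ counts the ones in $z$. In particular, the likelihood is a polynomial in $\pi$ of degree at most $m-1$.*

**Computing the coefficients**

**Theorem 2** (Recursion). *Let $h\ge1$, $e=[\![0,h-1]\!]$, $x\in e$, $\mu\in\mathbb Z$ and $\pi\in[0,1]$. Then*

$$
\begin{aligned}
l(x,\mu,h)={}&\frac1h\sum_{y=x+1}^{h-1}l(x,\mu,y)\Big[\pi\,\mathbb 1\{\mu<y\}+(1-\pi)\frac yh\Big]\\
&+\frac1h\Big[\pi\,\mathbb 1\{\mu_e=x\}+(1-\pi)\frac1h\Big]\\
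&+\frac1h\sum_{y=0}^{x-1}l\big(x-y-1,\max(0,\mu-y-1),h-y-1\big)\Big[\pi\,\mathbb 1\{\mu>y\}+(1-\pi)\frac{h-y-1}h\Big].
\end{aligned}\tag{2}
$$

Here $\mu_e=x$ means that $\mu=x$, or $\mu\le x=0$, or $\mu\ge x=h-1$.

Formula (2) is the recursion used in Algorithm 3 of Michel et al. [2024]. Their printed Theorem 2 differs from it by two misprints. Its middle line subtracts $1$ instead of $1/h$ from the indicator, which would give $l(0,0,2)=3/4$ at $\pi=1$. Its last line shifts the arguments by $y$ instead of $y+1$.

**Theorem 3** (Cost). *The coefficients of all the polynomials $l(x,\mu,h)$ with $0\le x,\mu<h\le m$ can be computed in $O(m^4)$ operations.*

This table has $\sum_{h\le m}h^3=\Theta(m^4)$ entries, so the cost per entry is constant.

**Method efficiency**

Summarize a sample by weights $w_1,\dots,w_m\ge0$ with sum $1$. Its log-likelihood is

$$L_W(\mu,\pi)=\sum_{x:\,w_x>0}w_x\log\Pr(x\mid\mu,\pi).$$

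**Corollary 1** (Estimation). *Let $m\ge2$ and $0<\varepsilon\le\frac12$.*

*(a) Suppose that every function $\pi\mapsto\Pr(x\mid\mu,\pi)$ is log-concave on $[0,1]$. Once the coefficients are known, $O(m^3\log\frac1\varepsilon)$ operations suffice to locate, for all $\mu$, a maximizer of $L_W(\mu,\cdot)$ to within $\varepsilon$.*

*(b) Without this assumption, $O(m^4/\varepsilon)$ operations suffice to find $(\hat\mu,\hat\pi)$ with $L_W(\hat\mu,\hat\pi)\ge\max L_W-\varepsilon$.*

Part (a) is the ternary search guarantee of Michel et al. [2024], who conjecture its hypothesis and check it numerically for $m\le94$. Part (b) controls the value of the likelihood rather than the position of its maximizer, and it holds for every $m$.

### 2.2 Globally Ordered Data model

The other two theorems in the body of Michel et al. [2024] concern their Globally Ordered Data (GOD) model. They are independent of the main result, and we include them for completeness.

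#### 2.2.1 Probabilistic model

For $k\in[\![1,m]\!]$, let $E_k\in\{0,1\}^{m-1}$ consist of $k-1$ ones followed by zeros. For $c\in\{0,1\}^{m-1}$, put $M(c)=\operatorname{argmin}_k\|c-E_k\|_1$. Given $\mu\in[\![1,m]\!]$ and $\frac12<\pi\le1$, a vector $C$ is obtained by flipping each coordinate of $E_\mu$ independently with probability $1-\pi$. The observation $x$ is uniform in $M(C)$.

#### 2.2.2 Parameter estimation

**Theorem 4** (GOD posterior and likelihood). *Under a uniform prior on $\mu$, every $c$ of positive probability satisfies $\operatorname{argmax}_k\Pr(\mu=k\mid C=c)=M(c)$. Moreover,*

$$\Pr(x\mid\mu,\pi)=\sum_{d=0}^{m-1}u(\mu,x,d)\,\pi^{m-1-d}(1-\pi)^d,\qquad u(\mu,x,d)=\sum_{\substack{c:\ x\in M(c)\\ \|c-E_\mu\|_1=d}}\frac1{|M(c)|}.$$

## 3 Conclusion

The polynomial algorithm for the BOS model rests on two uses of the law of total probability: one over the accuracy indicators and one over the first breakpoint. The first also gives an unconditional estimation guarantee, and the second also gives the $O(m^4)$ bound. We neither prove the log-concavity conjecture nor use it outside Corollary 1(a).

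## References

Christophe Biernacki and Julien Jacques. Model-based clustering of multivariate ordinal data relying on a stochastic binary search algorithm. *Statistics and Computing*, 26:929–943, 2016.

Julien Jacques and Christophe Biernacki. Model-based co-clustering for ordinal data. *Computational Statistics & Data Analysis*, 123:101–115, 2018.

Thomas Michel, Ali Ramlaoui, and Théo Rudkiewicz. Clustering multivariate ordinal data. *Image Processing On Line* preprint, July 21, 2024.

Rad Niazadeh, Renato Paes Leme, and Jon Schneider. Combinatorial Bernoulli factories. arXiv:2011.03865, 2020.

Margot Selosse, Julien Jacques, and Christophe Biernacki. ordinalClust: An R package to analyze ordinal data. *The R Journal*, 12(2), 2021.

Joshua Tobin et al. Co-clustering multi-view data using the latent block model. arXiv:2401.04693, 2024.

## A BOS Model proofs

### A.1 Polynomiality

*Proof of Theorem 1.* The output is determined after $m-1$ steps. Draw the $m-1$ accuracy indicators in advance. They equal a given vector $z$ with probability $\pi^{|z|}(1-\pi)^{m-1-|z|}$. Once $z$ is prescribed, the search makes no use of $\pi$, so it outputs $x$ with a probability $q_z$ independent of $\pi$. Summing over $z$ gives (1). □

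### A.2 Efficient computation of the likelihood

#### A.2.1 Mathematical proofs

*Proof of Theorem 2.* Let $e$ be any interval containing $x$, and let $f_y$ be the piece that contains $x$ when the breakpoint is $y$. Given $y$, the search outputs $x$ exactly when it moves to $f_y$ and outputs $x$ from there. Hence

$$P_e(x,\mu)=\frac1{|e|}\sum_{y\in e}\Big[\pi\,\mathbb 1\{\mu_e\in f_y\}+(1-\pi)\frac{|f_y|}{|e|}\Big]P_{f_y}(x,\mu).\tag{3}$$

For $e=[\![0,h-1]\!]$, the terms of (3) are those of (2):

| Breakpoint | $f_y$ | Size | $\mu_e\in f_y$ if and only if | $P_{f_y}(x,\mu)$ |
|---|---|---|---|---|
| $y>x$ | $[\![0,y-1]\!]$ | $y$ | $\mu<y$ | $l(x,\mu,y)$ |
| $y=x$ | $\{x\}$ | $1$ | $\mu_e=x$ | $1$ |
| $y<x$ | $[\![y+1,h-1]\!]$ | $h-y-1$ | $\mu>y$ | $l(x-y-1,\mu-y-1,h-y-1)$ |

In the last entry a negative target can be replaced by $0$, since both make every accurate step choose the leftmost piece. □

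This already gives the $O(m^5)$ bound of Michel et al. There are $O(m^3)$ triples with $0\le x<h\le m$ and $0\le\mu<m$. Taken by increasing $h$, each needs at most $m$ products of an affine function with a known polynomial of degree less than $m$, and each product costs $O(m)$. Their main result is therefore proved, and the rest of this appendix gives the improvement and the consequences.

#### A.2.2 Algorithm

*Proof of Theorem 3.* Translate $x$ to the origin, so that $l(x,\mu,h)=P_{[\![-x,h-1-x]\!]}(0,\mu-x)$. Fix one of the $2m-1$ values of $\delta=\mu-x$. We must compute $p(i,j):=P_{[\![i,j]\!]}(0,\delta)$ for the $O(m^2)$ intervals $e=[\![i,j]\!]$ that contain $0$ and have at most $m$ points.

Define two pairs of polynomials by

$$R(i,j)=\sum_{k=0}^{j-1}p(i,k)\,\big(\mathbb 1\{\delta\le k\},\ k-i+1\big),\qquad S(i,j)=\sum_{k=i+1}^{0}p(k,j)\,\big(\mathbb 1\{\delta\ge k\},\ j-k+1\big).$$

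They collect the breakpoints $y=k+1>0$ and $y=k-1<0$ respectively. Thus (3) reads

$$p(i,j)=\frac{\pi}{|e|}A+\frac{1-\pi}{|e|^2}B,\qquad (A,B)=R(i,j)+S(i,j)+\big(\mathbb 1\{\delta_e=0\},\,1\big).$$

We have $R(i,0)=S(0,j)=(0,0)$. For $j>0$, the sum $R(i,j)$ is $R(i,j-1)$ plus one term. For $i<0$, the sum $S(i,j)$ is $S(i+1,j)$ plus one term.

Treat the intervals by increasing size, storing $p$, $R$ and $S$. Each interval then takes a bounded number of additions and multiplications by affine functions, on polynomials of degree less than $m$. The total cost is $(2m-1)\cdot O(m^2)\cdot O(m)=O(m^4)$. □

### A.3 Estimation

*Proof of Corollary 1.* Given the coefficients, Horner's rule evaluates $L_W$ at one point in $O(m^2)$ operations. Each $g=L_W(\mu,\cdot)$ attains its maximum, because $\exp g$ is continuous on $[0,1]$. It is finite on $[0,1)$, because blind steps can lead to any output.

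(a) Under the hypothesis, $g$ is concave. Let $c<d$ trisect an interval containing a maximizer. If $g(c)\ge g(d)$, then $g\le g(d)$ to the right of $d$, so the last third can be discarded. Otherwise, by symmetry, the first third can be discarded. Hence $O(\log\frac1\varepsilon)$ evaluations suffice for each of the $m$ values of $\mu$.

(b) Put $N=1+\lceil(m-1)/\varepsilon\rceil$ and $r=1-1/N$. Let $(\hat\mu,\hat\pi)$ maximize $L_W$ over $[\![1,m]\!]\times\{0,\frac1N,\dots,1\}$. Together with Theorem 3, this costs $O(m^4+m^3N)=O(m^4/\varepsilon)$.

For any $\pi\in[0,1]$, the interval $[r\pi,\,r\pi+\frac1N]\subseteq[0,1]$ contains a grid point $\pi'$. This point satisfies $\pi'\ge r\pi$ and $1-\pi'\ge r(1-\pi)$. Comparing the nonnegative terms of (1) gives $\Pr(x\mid\mu,\pi')\ge r^{m-1}\Pr(x\mid\mu,\pi)$ for all $x$ and $\mu$. Since $\log(1/r)\le1/(N-1)$, we obtain

$$L_W(\hat\mu,\hat\pi)\ge L_W(\mu,\pi')\ge L_W(\mu,\pi)-\frac{m-1}{N-1}\ge L_W(\mu,\pi)-\varepsilon.\qquad\square$$

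## B GOD Model proofs

*Proof of Theorem 4.* Turning $E_k$ into $c$ requires flipping exactly the $d=\|c-E_k\|_1$ coordinates where they differ. Therefore

$$\Pr(C=c\mid\mu=k)=\pi^{m-1-d}(1-\pi)^d.\tag{4}$$

Under a uniform prior, the posterior is proportional to (4). For $\frac12<\pi<1$, this expression decreases strictly with $d$, so its maximizers form $M(c)$. For $\pi=1$, a vector of positive probability equals some $E_k$, and both sets are $\{k\}$.

For the likelihood, multiply (4), with $k=\mu$, by $\Pr(x\mid C=c)=\mathbb 1\{x\in M(c)\}/|M(c)|$. Summing over $c$ and grouping the terms by $d$ gives the stated formula. □
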